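\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\acc}{acc}

\title{\bf Community Detection at the Kesten--Stigum Threshold\\
with Twelve States per Vertex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that message passing with bounded memory detects communities in the sparse stochastic block model everywhere above the Kesten--Stigum threshold. Each vertex has twelve states and broadcasts one bit per round, however many communities there are and however close the model is to the threshold. The protocol follows a periodic schedule, uses no side information, and succeeds in $O(\log n)$ rounds from any initial configuration. For two symmetric communities, eighteen states suffice to come arbitrarily close to the best accuracy of any estimator. By contrast, one-pass recursions on regular trees are known to need unboundedly many states near the threshold. Our main tool is an analysis of the power method when every iterate is compressed to one bit per coordinate.
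\end{abstract}

\section{Introduction}

Belief propagation and its linearizations are the standard methods for inference on sparse graphs. Their messages are real numbers, and it is an old question whether finitely many bits would do as well. Evans, Kenyon, Peres and Schulman~\cite{EKPS} conjectured that no recursive algorithm with bounded memory reconstructs the root of a tree down to the Kesten--Stigum (KS) threshold. Jain, Koehler, Liu and Mossel~\cite{JKLM} proved this on regular trees: at distance $\delta$ from the threshold, $\delta^{-\Omega(1)}$ states are needed. They interpreted the result as an obstruction to bounded-memory message passing in the stochastic block model as well.

Their theorem concerns recursions in which each vertex speaks once, to its parent. In a network, a vertex can speak many times and keep a few bits between rounds. This leaves open whether a network of finite-state vertices can find its own communities down to the KS threshold. To our knowledge, this was not known even if the number of states may depend on the model, as long as it does not grow with the number $n$ of vertices.

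The difficulty is that a random labelling has correlation of order $n^{-1/2}$ with the communities. This signal must be amplified over order $\log n$ steps. A bounded register saturates, so each step distorts the iterate by far more than the size of the signal. The distortion depends on the graph, and over so many steps the graph cannot be treated as a tree.

We answer the question positively. Our results are the following.
\begin{itemize}
\item The power method with one-bit iterates finds a delocalized leading eigenspace in $\log_2 n+O(1)$ steps, from any starting point, if the spectral gap is a large enough constant (Theorem~\ref{thm:power}).
\item Above the KS threshold, a local filter of constant radius produces such a gap (Theorem~\ref{thm:filter}). This gives a twelve-state protocol for detection with any number of communities (Theorem~\ref{thm:detect}).
\item For two symmetric communities, an eighteen-state protocol attains the information-theoretically optimal accuracy up to any fixed error (Theorem~\ref{thm:optimal}).
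\end{itemize}
The price of approaching the threshold is paid in time. Our rules depend on the model parameters and on the round number, as the rules in~\cite{JKLM} may depend on the level. The constant in $O(\log n)$ is very large, and we do not claim that the protocols are practical.

\subsection{Related Work}

\textbf{Detection in the block model.} The threshold was predicted in~\cite{DKMZ}. It was established for two symmetric communities in~\cite{MNS15,Massoulie,MNS18}, and detection above it was extended to general models in~\cite{BLM,AS}. The optimal accuracy for two communities was determined in~\cite{MNS16,YP}. These algorithms are analyzed with real numbers or with integers whose length grows with $n$. Our filter is built from the Bethe Hessian~\cite{SKZ}, in the form of a regularized Laplacian~\cite{DCT}. We count its outlying eigenvalues by the argument used in~\cite{MRW,SZ}. Constant-degree polynomials that expose the communities down to the threshold also appear in~\cite{MRW}.

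\textbf{Dynamics with small states.} Averaging dynamics~\cite{BCNPT} use real-valued states, and the 2-choices dynamics~\cite{CNS} is analyzed on graphs with a very sparse cut. The Markov chain on the hypercube in~\cite{LMRRW} detects two communities at a large constant multiple of the threshold. On trees, Mossel~\cite{Mossel98} showed that the threshold can be approached by taking majorities only once every several levels. We likewise compress only after many linear steps.

\textbf{Compressed iterates and unstable points.} Algorithm~\ref{alg:power} follows the scheme of~\cite{KR,CKKRST}, which applies a random compressor after each application of a map. Those works treat unbiased compressors near an attracting fixed point, whereas we need a saturating compressor to leave a repelling one. For this we combine two existing devices. One is splitting a Gaussian vector to smooth the hypercube, as in~\cite{BB}. The other is coupling two nearby trajectories to prove escape from a saddle, as in~\cite{Jin}.

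Section~\ref{sec:background} defines the model and the protocols. Section~\ref{sec:gap} treats matrices with a large gap, and Section~\ref{sec:sbm} treats the block model. All proofs are in the appendix.

\section{Background}\label{sec:background}

On $\R^n$ we use the normalized inner product $\ip{x,y}=\frac1n\sum_vx_vy_v$, so sign vectors have norm one. For matrices, $\norm{\cdot}$ is the operator norm. Scalar functions act on vectors coordinatewise. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$ with the model fixed.

\subsection{Block model}

Fix a positive probability vector $\pi$ on $[q]$ and a symmetric nonnegative $q\times q$ matrix $W$. The labels $\sigma_1,\dots,\sigma_n$ are independent with law $\pi$. Given the labels, each pair $\{u,v\}$ is an edge of the graph $G$ independently with probability $W_{\sigma_u\sigma_v}/n$. We write $A$ for the adjacency matrix, $d_v$ for the degrees and $D$ for their diagonal matrix.

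\begin{assumption}\label{asm:degree}
The expected degree $d=\sum_{i'}W_{ii'}\pi_{i'}$ does not depend on $i$. Some power of the stochastic matrix $P_{ii'}=W_{ii'}\pi_{i'}/d$ has positive entries.
\end{assumption}
If the expected degrees differ, then thresholding the degree already detects communities. The matrix $P$ is reversible. Let $\phi_1\equiv1,\phi_2,\dots,\phi_q$ be orthonormal eigenfunctions in $L^2(\pi)$, with eigenvalues $1=\theta_1>|\theta_2|\geq\dots\geq|\theta_q|$. Put $f_j=(\phi_j(\sigma_v))_v\in\R^n$.

\begin{assumption}\label{asm:KS}
The model is above the KS threshold: $d\theta_2^2>1$.
\end{assumption}
An output $\hat x\in\{\pm1\}^n$ \emph{detects with margin $c$} if there are two communities on which the averages of $\hat x$ differ by at least $c$. This is the notion of detection used in~\cite{AS}.

\subsection{Finite-state protocols}

Each vertex $v$ has its edges attached to ports $1,\dots,d_v$, in an arbitrary order. A \emph{protocol} has a finite set of states and a finite message alphabet. In round $t$, each vertex broadcasts to its neighbours one letter, determined by $t$ and its state. It then draws a new state, using fresh private randomness. The law of the new state depends only on $t$, the old state and the ordered list of letters just received.

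All vertices use the same rule. They have no identifiers, no shared randomness and no access to global averages. Nothing except the state is kept between rounds, either at a vertex or on an edge. The output of a vertex is a function of its state. A protocol is \emph{periodic} if its rule is periodic in $t$.

\subsection{Compression operator}

Let $\Phi$ be the standard normal distribution function, and let
\[
\chi(y)=\Phi(y/\sqrt2)-\tfrac12 .
\]
For $y\in\R^n$, we denote by $\cC(y)\in\{\pm1\}^n$ a random vector with independent coordinates and mean $\chi(y)$. What we use about $\chi$ is that it is the Gaussian smoothing of another bounded increasing function.

\section{Results in the case of a large spectral gap}\label{sec:gap}

Consider first a symmetric matrix $M$ that is close to an orthogonal projector $\Pi$. A sign vector can correlate with the range of $\Pi$ only if that range is spread over many coordinates. We say that $\Pi$ is \emph{$B$-delocalized} if $\Pi\neq0$ and every unit vector $u$ in its range satisfies
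\begin{equation}\label{eq:deloc}
\frac1n\sum_vu_v^2\,\ind{|u_v|\leq B}\geq\frac12 .
\end{equation}

\begin{algorithm}[H]
\caption{Power Method with One-Bit Iterates}\label{alg:power}
\begin{algorithmic}
\State {\bf Input}: symmetric matrix $M$, gain $\beta>0$, any $x^0\in\{\pm1\}^n$
\For{$t=0,1,2,\dots$}
\State $x^{t+1}=\cC(\beta Mx^t)$, with fresh randomness
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:power}
For every $B\geq1$ there are $\beta,\varepsilon_0,C>0$ with the following property. Let $\Pi$ be $B$-delocalized and let $M$ be symmetric with $\norm{M-\Pi}\leq\varepsilon_0$. Then, for every $x^0$ and every $t\geq\log_2n+4$, Algorithm~\ref{alg:power} satisfies
\[
\Prob\big(\norm{\Pi x^t}\geq1/\beta\big)\geq1-Cn^{-1/4}.
\]
\end{theorem}

The tolerance $\varepsilon_0$ does not shrink with $n$, although the initial signal may be zero. The matrix $M$ is deterministic, so the dependence between the iterates and the graph will cause no trouble.

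\section{The case of the block model}\label{sec:sbm}

For $r\in(0,1)$ and an integer $K$, let $\Delta_v=1+r^2(d_v-1)$ and define the symmetric matrix
\begin{equation}\label{eq:S}
S_{uv}=\frac{r\,A_{uv}}{\sqrt{\Delta_u\Delta_v}}\,\ind{d_u\leq K,\ d_v\leq K}.
\end{equation}
A polynomial in $S$ meets the hypotheses of Theorem~\ref{thm:power}.

\begin{theorem}\label{thm:filter}
Under Assumptions~\ref{asm:degree} and~\ref{asm:KS}, there are constants $r,K,B$ and $w>0$, and an orthogonal projector $\Pi=\Pi(G)$, such that:
\begin{enumerate}
\item[(i)] for every $\varepsilon>0$ there is a polynomial $p$, independent of $n$, with $\norm{p(S)-\Pi}\leq\varepsilon$ w.h.p.;
\item[(ii)] w.h.p., $\Pi$ is $B$-delocalized;
\item[(iii)] w.h.p., every $u$ in the range of $\Pi$ satisfies $\max_{j\geq2}|\ip{u,f_j}|\geq w\norm u$.
\end{enumerate}
\end{theorem}

A vertex cannot store the number $(p(S)x)_v$, but it only needs a coin whose bias is a function of that number. Suppose each vertex $v$ holds a symbol $s_v$ from a finite set $\cA$. For a sequence of ports $\gamma\in[K]^\ell$ with $0\leq\ell\leq R$, walk from $v$ by taking port $\gamma_i$ at step $i$. If the walk ends at $u$, put $\omega_v(\gamma)=(s_u,\min\{d_u,K+1\})$. If some port is missing, put $\omega_v(\gamma)=\bot$. We call the table $\omega_v$ the \emph{view} of $v$. There are finitely many possible tables.

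Algorithm~\ref{alg:local} tosses a coin of bias $F(\omega_v)$ at every vertex, for any function $F$ from views to $[0,1]$. Its status register is the classical width-three branching program for a disjunctive normal form; see~\cite{BDFP}.

\begin{algorithm}[H]
\caption{Evaluation of a Local Rule $F$ with $6|\cA|$ States}\label{alg:local}
\begin{algorithmic}
\State {\bf State of $v$}: symbol $s_v\in\cA$, broadcast bit $b_v$, status in $\{\text{alive},\text{dead},\text{accepted}\}$
\State Every vertex becomes dead.
\For{each possible view $\omega$}
\State Each vertex that is not accepted becomes alive with probability $F(\omega)$, and dead otherwise.
\For{each port sequence $\gamma=(\gamma_1,\dots,\gamma_\ell)$}
\State $b_v\gets\ind{(s_v,\min\{d_v,K+1\})=\omega(\gamma)}$
\For{$i=\ell,\dots,1$}
\State $b_v\gets$ the bit received on port $\gamma_i$, or $\ind{\omega(\gamma)=\bot}$ if that port is missing
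\EndFor
\State Each alive vertex with $b_v=0$ becomes dead.
\EndFor
\State Each alive vertex becomes accepted.
\EndFor
\end{algorithmic}
\end{algorithm}

Running Algorithm~\ref{alg:power} through Algorithm~\ref{alg:local} gives our main result.

\begin{theorem}\label{thm:detect}
Under Assumptions~\ref{asm:degree} and~\ref{asm:KS}, there are a constant $c>0$ and a periodic protocol, both independent of $n$, with twelve states and one-bit messages, such that the following holds. For any port numbering, any initial states and any $t=t(n)\geq\log_2n+4$, the output after $t$ periods detects with margin $c$ w.h.p.
\end{theorem}

Vertices that store their position in the period do not need the round number. So there is also a time-homogeneous protocol whose number of states depends on the model but not on $n$.

We turn to accuracy in the symmetric two-community model. Here the labels are uniform in $\{\pm1\}$, and $W$ has entries $a>0$ on the diagonal and $b>0$ off it. Thus $d=(a+b)/2$ and $\theta:=\theta_2=(a-b)/(a+b)$. The accuracy of $\hat x$ is $\acc(\hat x)=(1+|\ip{\hat x,\sigma}|)/2$.

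Broadcast a uniform sign down a Poisson$(d)$ Galton--Watson tree, flipping it on each edge with probability $(1-\theta)/2$. Let $p^\star$ be the limit, as $T\to\infty$, of the best probability of guessing the root from the tree and the labels at depth $T$. No estimator in the block model has $\limsup_n\E\acc>p^\star$~\cite{MNS16}.

\begin{theorem}\label{thm:optimal}
Suppose $(a-b)^2>2(a+b)$. For every $\varepsilon>0$ there is a protocol with eighteen states and three message letters whose output after $O(\log n)$ rounds satisfies
\[
\liminf_{n\to\infty}\E\acc(\hat x)\geq p^\star-\varepsilon .
\]
Its schedule depends on $n$ only through the round at which it changes from a first stage to a second.
\end{theorem}

\subsection{Examples}

\subsubsection*{Two symmetric communities}
No algorithm detects when $(a-b)^2\leq2(a+b)$~\cite{MNS15}. Hence twelve-state protocols have exactly the same threshold as unrestricted algorithms. Eighteen-state protocols also have the same supremum of achievable accuracies.

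\subsubsection*{Many symmetric communities}
With $q$ equally likely labels and rates $a,b>0$, twelve states suffice whenever $(a-b)^2>q(a+(q-1)b)$. This holds even when $q$ is far too large for a vertex to store a label.

\subsubsection*{Planted colouring}
Take $a=0$ and $q\geq3$. Twelve states suffice to find a cut correlated with the planted colouring whenever $d>(q-1)^2$.

\newpage
\appendix
\part*{Appendix}

\section{Basic Facts}

Let $\mathbb T$ be a Poisson$(d)$ Galton--Watson tree with root $o$, and let $|u|$ be the depth of $u$. Label the root according to $\pi$. Label each child of a vertex with label $i$ independently according to row $i$ of $P$.

\begin{fact}[Local convergence; {\cite[Chapter~3]{Hofstad}}]\label{fact:local}
Under Assumption~\ref{asm:degree}, fix a radius and a bounded function of labelled rooted balls of that radius. Its average over the vertices of $G$ converges in probability to its expectation at the root of $\mathbb T$.
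\end{fact}

The nonbacktracking matrix $\mathcal N$ is indexed by directed edges. Its entry at $((u,v),(v',u'))$ is $\ind{v=v',\,u\neq u'}$.

\begin{fact}[{\cite[Theorem~4]{BLM}}]\label{fact:BLM}
Under Assumption~\ref{asm:degree} with $d>1$, w.h.p.\ $\mathcal N$ has one eigenvalue $d\theta_j+o(1)$ for each $j$ with $d\theta_j^2>1$, counted with algebraic multiplicity. All its other eigenvalues have modulus at most $\sqrt d+o(1)$.
\end{fact}

\begin{fact}[Ihara--Bass formula~\cite{Bass}]\label{fact:bass}
Let $H(z)=I-zA+z^2(D-I)$. For a graph with $n$ vertices and $m$ edges, $\det(I-z\mathcal N)=(1-z^2)^{m-n}\det H(z)$.
\end{fact}

\begin{fact}[Robust reconstruction~\cite{YP}]\label{fact:YP}
In the symmetric two-community model, fix $\alpha\in(0,1]$. Suppose each label at depth $T$ of $\mathbb T$ is flipped independently with probability $(1-\alpha)/2$ before it is observed. The best probability of guessing the root from these observations and the tree still tends to $p^\star$ as $T\to\infty$.
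\end{fact}

In Fact~\ref{fact:YP}, the case $\theta<0$ reduces to the case $\theta>0$ by negating the labels at odd depths.

\section{Proof of Theorem~\ref{thm:power}}

Set
\[
\beta=\frac{20}{\Phi'(9B)},\qquad \kappa=\frac1{2\beta},\qquad
\Lambda=2+\frac1{\Phi'(1/\kappa)},\qquad \zeta=\frac1{\beta\Lambda},\qquad \varepsilon_0=\zeta^2 .
\]
In this section $c$ denotes positive constants that depend only on $B$.

Let $\psi=\Phi-\frac12$. For a standard normal $g$ we have $\E\psi(y+g)=\chi(y)$. We may therefore generate the iterates in two steps. First put
\begin{equation}\label{eq:y}
y^t=\beta Mx^t+g^t,
\end{equation}
where $g^t$ has fresh independent standard normal coordinates. Then let $x^{t+1}$ have independent coordinates with means $\psi(y^t)$. The sequence $(y^t)$ is a Markov chain, and we first represent it by random Lipschitz maps.

For $y\in\R$, let $X$ be a sign with mean $\psi(y)$ and let $g$ be an independent standard normal. Let $Q(y,\cdot)$ be the quantile function of $X+\kappa g$.

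\begin{lemma}\label{lem:quantile}
If $U$ is uniform on $(0,1)$, then $\E Q(y,U)=\psi(y)$. Moreover, $0\leq\partial_yQ\leq\Lambda$ everywhere.
\end{lemma}
\begin{proof}
The first claim holds because $Q(y,U)$ has the law of $X+\kappa g$. Its distribution function is
\[
z\mapsto\rho\,\Phi\Big(\frac{z-1}\kappa\Big)+(1-\rho)\,\Phi\Big(\frac{z+1}\kappa\Big),
\qquad \rho=\frac{1+\psi(y)}2\in\Big[\frac14,\frac34\Big].
\]
Implicit differentiation gives, at $z=Q(y,U)$,
\[
\partial_yQ=\frac{\Phi'(y)}2\cdot
\frac{\kappa\big[\Phi(\frac{z+1}\kappa)-\Phi(\frac{z-1}\kappa)\big]}
{\rho\,\Phi'(\frac{z-1}\kappa)+(1-\rho)\,\Phi'(\frac{z+1}\kappa)}\geq0 .
\]
The first factor is at most $1/4$. The denominator of the second is at least $\frac14\Phi'(\frac{|z|-1}\kappa)$. If $|z|\geq1$, its numerator is at most $2\Phi'(\frac{|z|-1}\kappa)$, so $\partial_yQ\leq2$. If $|z|\leq1$, its numerator is at most $1$, so $\partial_yQ\leq1/\Phi'(1/\kappa)$.
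\end{proof}

Since $\norm M\leq2$, the matrix $\Gamma=(I-M^2/4)^{1/2}$ is well defined. A standard Gaussian vector has the law of $\frac12Mg'+\Gamma g''$, where $g'$ and $g''$ are independent standard Gaussian vectors. Also $\beta Mx+\frac12Mg'=\beta M(x+\kappa g')$. Hence the chain $(y^t)$ has the same transition kernel as
\begin{equation}\label{eq:smooth}
y\ \longmapsto\ \beta M\,Q(y,U)+\Gamma g'',
\end{equation}
where $U$ has independent uniform coordinates and $Q$ acts coordinatewise.

The next lemma shows that this map expands differences in the cone
\[
\mathcal K=\{\delta\neq0:\ \norm{(I-\Pi)\delta}\leq\zeta\norm{\Pi\delta}\}.
\]

\begin{lemma}\label{lem:cone}
Let $\norm y,\norm{\tilde y}\leq3$ and $\delta=y-\tilde y\in\mathcal K$. Apply~\eqref{eq:smooth} to $y$ and $\tilde y$ with the same $(U,g'')$, and let $\delta'$ be the difference of the images. With probability at least $1-e^{-cn}$, we have $\delta'\in\mathcal K$ and $\norm{\Pi\delta'}\geq2\norm{\Pi\delta}$.
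\end{lemma}
\begin{proof}
We have $\delta'=\beta MV\delta$, where $V$ is diagonal with
\[
V_v=\frac{Q(y_v,U_v)-Q(\tilde y_v,U_v)}{y_v-\tilde y_v},
\]
and $V_v=1$ if $y_v=\tilde y_v$. By Lemma~\ref{lem:quantile}, the $V_v$ are independent and lie in $[0,\Lambda]$. Furthermore, $\E V_v\geq\Phi'(9B)=20/\beta$ whenever $|y_v|,|\tilde y_v|\leq9B$. By Markov's inequality, this last condition fails on at most a fraction $18/(9B)^2\leq1/(4B^2)$ of the coordinates.

Let $u=\Pi\delta/\norm{\Pi\delta}$. By~\eqref{eq:deloc},
\[
\E\,\frac1n\sum_vu_v^2\,\ind{|u_v|\leq B}\,V_v\geq\frac{20}\beta\Big(\frac12-\frac14\Big)=\frac5\beta .
\]
The summands are independent and lie in $[0,B^2\Lambda]$. Hoeffding's inequality and $V\geq0$ give $\ip{u,Vu}\geq4/\beta$ with probability at least $1-e^{-cn}$. On this event,
\[
\norm{\Pi V\delta}\geq\ip{u,V\delta}\geq\Big(\frac4\beta-\Lambda\zeta\Big)\norm{\Pi\delta}=\frac3\beta\norm{\Pi\delta}.
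\]
Since $\norm\delta\leq2\norm{\Pi\delta}$, we also have
\[
\norm{\delta'-\beta\Pi V\delta}\leq\beta\varepsilon_0\Lambda\norm\delta\leq2\zeta\norm{\Pi\delta}.
\]
Therefore $\norm{\Pi\delta'}\geq(3-2\zeta)\norm{\Pi\delta}\geq2\norm{\Pi\delta}$, and $\norm{(I-\Pi)\delta'}\leq2\zeta\norm{\Pi\delta}\leq\zeta\norm{\Pi\delta'}$.
\end{proof}

\begin{lemma}\label{lem:persist}
If $x\in\{\pm1\}^n$ and $\norm{\Pi x}\geq1/\beta$, then $x'=\cC(\beta Mx)$ satisfies $\norm{\Pi x'}\geq1/\beta$ with probability at least $1-e^{-cn}$.
\end{lemma}
\begin{proof}
Write $\beta\Pi x=su$ with $\norm u=1$ and $s\geq1$. The function $\chi$ is odd, increasing and $1$-Lipschitz. For $|y|\leq B$ it satisfies $y\chi(y)\geq y^2\Phi'(B)/\sqrt2\geq8y^2/\beta$. Using~\eqref{eq:deloc},
\[
\E\ip{u,x'}=\ip{u,\chi(\beta Mx)}\geq\ip{u,\chi(su)}-\beta\varepsilon_0
\geq\ip{u,\chi(u)}-\frac1\beta\geq\frac3\beta .
\]
Since $\sum_vu_v^2=n$, Hoeffding's inequality gives $\ip{u,x'}\geq1/\beta$ with probability at least $1-e^{-2n/\beta^2}$. Finally, $\norm{\Pi x'}\geq\ip{u,x'}$.
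\end{proof}

We can now prove the theorem. Let $T=\lceil\log_2n\rceil+3$. Since $x^0$ is arbitrary, the Markov property reduces the claim to $t=T$. Let $\mathcal E$ be the event that $\norm{y^t}\leq3$ for all $0\leq t\leq T$.

Fix a unit vector $u$ in the range of $\Pi$. The component of $g^0$ along $u$ is $\xi u/\sqrt n$, where $\xi$ is a standard normal independent of the other components. Obtain $\tilde y^0$ from $y^0$ by replacing $\xi$ with an independent copy $\tilde\xi$. Evolve both vectors by~\eqref{eq:smooth} with the same randomness, and let $\tilde{\mathcal E}$ be the event $\mathcal E$ for the second trajectory. Given all randomness other than $(\xi,\tilde\xi)$, the trajectories are independent and identically distributed. By Jensen's inequality,
\[
\Prob(\mathcal E)^2\leq\Prob(\mathcal E\cap\tilde{\mathcal E}).
\]

The initial difference lies in the range of $\Pi$. Its norm is $|\xi-\tilde\xi|/\sqrt n$, which is at least $1/n$ except with probability $n^{-1/2}$. Suppose this bound holds, both events occur, and the conclusion of Lemma~\ref{lem:cone} holds at each of the $T$ steps. Then
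\[
6\geq\norm{y^T-\tilde y^T}\geq2^T/n\geq8,
\]
which is impossible. Hence $\Prob(\mathcal E)^2\leq n^{-1/2}+Te^{-cn}$.

This bound concerns only the law of $(y^t)$, so it also holds in the representation~\eqref{eq:y}. There, $\norm{g^t}\leq3/2$ for all $t\leq T$, except with probability $(T+1)e^{-cn}$. So, with probability $1-O(n^{-1/4})$, some $t\leq T$ has $\beta\norm{Mx^t}\geq3/2$, and thus $\norm{\Pi x^t}\geq3/(2\beta)-\varepsilon_0\geq1/\beta$. Lemma~\ref{lem:persist} and a union bound carry this inequality to time $T$. \qed

\section{Proof of Theorem~\ref{thm:filter}}

Let $\varsigma=\sign\theta_2$ and $\mathcal I=\{j:\varsigma\theta_j>1/\sqrt d\}$, so that $2\in\mathcal I$. Fix $r$ with
\begin{equation}\label{eq:r}
\max_{j\in\mathcal I}\frac1{d|\theta_j|}<r<\frac1{\sqrt d}.
\end{equation}
Let $\Delta$ be the diagonal matrix of the $\Delta_v$. Put $J=r\Delta^{-1}A$ and $\bar S=\Delta^{1/2}J\Delta^{-1/2}$. The matrix $S$ is a principal submatrix of $\bar S$, padded with zeros. The row sums of $J$ are at most $1/r$, so $\norm S\leq\norm{\bar S}\leq1/r$.

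\begin{lemma}\label{lem:count}
W.h.p., $\varsigma S$ has at most $|\mathcal I|$ eigenvalues larger than $1$.
\end{lemma}
\begin{proof}
By interlacing it suffices to treat $\varsigma\bar S$. We have $I-\varsigma\bar S=\Delta^{-1/2}H(\varsigma r)\Delta^{-1/2}$, so we must bound the number $k$ of negative eigenvalues of $H(\varsigma r)$.

Since $H(0)=I$, each of the $k$ smallest eigenvalues of $H(\varsigma z)$ vanishes at some $z\in(0,r)$. The order of a zero of $\det H$ is at least the dimension of the kernel at that point. So $\det H(\varsigma z)$ has at least $k$ zeros in $(0,r)$, counted with multiplicity. By Fact~\ref{fact:bass}, $\mathcal N$ has at least $k$ real eigenvalues of sign $\varsigma$ and modulus greater than $1/r>\sqrt d$. Fact~\ref{fact:BLM} gives $k\leq|\mathcal I|$.
\end{proof}

To locate these eigenvalues, define $S$ and $J$ on $\mathbb T$ by the same formulas. For $t\in(0,1]$, put
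\[
c_m(t)=\E\sum_{u\in\mathbb T}(S^m)_{ou}\,t^{|u|}\geq0,
\qquad \mu(t)=\limsup_{m\to\infty}c_m(t)^{1/m}.
\]

\begin{lemma}\label{lem:growth}
If $rdt>1$, then $\mu(t)>1$ for all sufficiently large $K$.
\end{lemma}
\begin{proof}
Give a walk on $\mathbb T$ the product of the entries of $J$ along it, so that a step out of $v$ has weight $r/\Delta_v$. A vertex $v\neq o$ with $N_v$ children has $\Delta_v=1+r^2N_v$. We ignore the degree truncation until the last step.

\emph{Walks towards the root.} For $v\neq o$, let $F_v$ be the total weight of walks from $v$ that end on first reaching its parent. We claim that $F_v=r$ almost surely. Let $F_v^{(h)}$ count only those walks that stay fewer than $h$ levels below $v$, with $F_v^{(0)}=0$. Summing over repeated excursions to the children $v'$ of $v$ gives
\[
F_v^{(h+1)}=\frac r{\Delta_v-r\sum_{v'}F_{v'}^{(h)}} .
\]
By induction $F_v^{(h)}\leq r$, which also justifies summing the geometric series. The deficits $e_v^{(h)}=1-F_v^{(h)}/r$ satisfy
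\[
e_v^{(h+1)}=1-\frac1{1+r^2\sum_{v'}e_{v'}^{(h)}}\leq r^2\sum_{v'}e_{v'}^{(h)} .
\]
So $\E e_v^{(h)}\leq(r^2d)^h\to0$ by~\eqref{eq:r}, and the claim follows.

\emph{Walks away from the root.} Let $v_0\neq o$, and let $v_0,\dots,v_\ell$ be a descending path. A \emph{block} from $v_0$ to $v_\ell$ is a walk that stays in the subtree of $v_0$ and ends on first reaching $v_\ell$. Let $g_i$ be the total weight of walks from $v_i$ that stay in the subtree of $v_0$ and end on first reaching $v_{i+1}$. Set $g_{-1}=0$. Such a walk makes excursions to the parent of $v_i$ and to its other $N_{v_i}-1$ children, and then steps to $v_{i+1}$. Hence
\[
g_i=\frac r{\Delta_{v_i}-r^2(N_{v_i}-1)-rg_{i-1}}=\frac r{1+r^2-rg_{i-1}},
\qquad\text{so}\qquad g_i=r\,\frac{1-r^{2i+2}}{1-r^{2i+4}} .
\]
The blocks from $v_0$ to $v_\ell$ thus have total weight $\prod_{i<\ell}g_i\geq(1-r^2)r^\ell$. The expected number of choices of $v_\ell$ is $d^\ell$. Fix $\ell$ with $(1-r^2)(rdt)^\ell>1$.

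\emph{Truncation and concatenation.} Multiply the weight of a step out of $v$ by $z\ind{d_v\leq K}$. Let $\rho(z,K)$ be $t^\ell$ times the expected total modified weight of all blocks that descend $\ell$ levels from $v_0$. By monotone convergence, there is $z<1$ with $\rho(z,K)>1$ for all large $K$.

Consider walks made of one step from $o$ to a child, followed by $k$ blocks, and ending at a vertex of degree at most $K$. The decomposition of such a walk is unique, because the cuts are the first visits to specified ancestors of its endpoint. The weight of a block does not depend on the offspring numbers in the subtree of its endpoint, and the rest of the walk depends only on those. So expectations factorize. Finally, $(\Delta_o/\Delta_u)^{1/2}$ is bounded below when $d_u\leq K$, which lets us pass from $J$ to $S$. For some $c>0$ we obtain
\[
\sum_mz^mc_m(t)\geq c\sum_{k\geq0}\rho(z,K)^k=\infty .
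\]
Therefore $\mu(t)\geq1/z>1$.
\end{proof}

\begin{lemma}\label{lem:perron}
If $1/d<t<1$ and $\mu(t)>1$, then $\mu(t)<\mu(1)$.
\end{lemma}
\begin{proof}
Let $h_u=r^{|u|}$ and let $\mathbf 1_o$ be the indicator of the root. Direct substitution gives
\[
h=Jh+(1-r^2)\Delta_o^{-1}\mathbf 1_o .
\]
Iterating this identity yields $\sum_m(J^m)_{uo}\leq\Delta_or^{|u|}/(1-r^2)$. Hence $\sum_m(S^m)_{ou}\leq Cr^{|u|}$, where $C$ depends only on $r$ and $K$. It follows that $\sum_mc_m(1/d)\leq C\sum_\ell r^\ell<\infty$, so $\mu(1/d)\leq1$.

Write $t=d^{-\alpha}$ with $0<\alpha<1$. H\"older's inequality gives $c_m(t)\leq c_m(1/d)^\alpha c_m(1)^{1-\alpha}$. Thus $1<\mu(t)\leq\mu(1)^{1-\alpha}$. Since $S$ has bounded row sums, $\mu(1)$ is finite, and so $\mu(1)^{1-\alpha}<\mu(1)$.
\end{proof}

We now prove the theorem. By~\eqref{eq:r} and Lemma~\ref{lem:growth}, we can fix $K$ so that $\mu_j:=\mu(|\theta_j|)>1$ for all $j\in\mathcal I$.

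\emph{Spectral measures.} Given the shape of $\mathbb T$, the expectation of $\phi_j(\sigma_o)\phi_{j'}(\sigma_u)$ is $\ind{j=j'}\theta_j^{|u|}$. Also, $(S^m)_{ou}=0$ unless $m$ and $|u|$ have the same parity. For $j,j'\in\mathcal I$, Fact~\ref{fact:local} therefore gives
\[
\ip{f_j,(\varsigma S)^mf_{j'}}\to\ind{j=j'}\,c_m(|\theta_j|)\quad\text{in probability}.
\]
Since $\norm S\leq1/r$, the numbers $c_m(|\theta_j|)$ are the moments of a probability measure $\nu_j$ on $[-1/r,1/r]$. By polynomial approximation, every continuous function $g$ satisfies
\begin{equation}\label{eq:gram}
\ip{g(\varsigma S)f_j,\,g(\varsigma S)f_{j'}}\to\ind{j=j'}\int g^2\,d\nu_j\quad\text{in probability}.
\end{equation}
The largest modulus of a point in the support of $\nu_j$ is $\mu_j$. The positive point $\mu_j$ belongs to the support, because otherwise the high odd moments would be negative.

\emph{Outlying eigenvalues.} Choose arbitrarily small disjoint open intervals in $(1,\infty)$ around the distinct values among the $\mu_j$. Fix one such value $\mu$, and take $g$ supported in its interval with $g(\mu)=1$. By~\eqref{eq:gram}, the vectors $g(\varsigma S)f_j$ with $\mu_j=\mu$ are linearly independent w.h.p. So the interval contains at least that many eigenvalues of $\varsigma S$. These lower bounds add up to $|\mathcal I|$. By Lemma~\ref{lem:count}, they are all equalities w.h.p., and no other eigenvalue exceeds $1$. In other words, the eigenvalues above $1$ converge in probability to $(\mu_j)_{j\in\mathcal I}$, with multiplicities.

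Let $\mathcal I_2=\{j\in\mathcal I:\mu_j=\mu_2\}$. Then $1\notin\mathcal I_2$: if $\varsigma=-1$ we have $1\notin\mathcal I$, and if $\varsigma=1$ we apply Lemma~\ref{lem:perron}. Fix a continuous $g$ that equals $1$ on a small interval around $\mu_2$, and vanishes on $(-\infty,1]$ and near every $\mu_j\neq\mu_2$. Let $\Pi$ be the spectral projector of $\varsigma S$ for that interval. W.h.p., $\Pi=g(\varsigma S)$ and its rank is $|\mathcal I_2|\geq1$. Approximating $z\mapsto g(\varsigma z)$ uniformly on $[-1/r,1/r]$ by a polynomial proves (i).

\emph{The range of $\Pi$.} By~\eqref{eq:gram}, the Gram matrix of $(\Pi f_j)_{j\in\mathcal I_2}$ converges to a positive diagonal matrix. So there is a constant $w>0$ such that, w.h.p., every unit vector in the range of $\Pi$ has the form
\[
u=\sum_{j\in\mathcal I_2}\alpha_j\Pi f_j,\qquad \sum_j|\alpha_j|\leq\frac1w .
\]
Then $1=\ip{u,u}=\sum_j\alpha_j\ip{u,f_j}$, which proves (iii).

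For (ii), take a polynomial $p_0$ from (i) with $\varepsilon=w/8$, and let $u'=\sum_j\alpha_jp_0(S)f_j$. W.h.p.\ all $\norm{f_j}\leq2$, and then $\norm{u-u'}\leq1/4$. The row sums of $S$ are at most $rK/(1-r^2)$, so $\max_v|u'_v|\leq B/2$ for a constant $B\geq1$. If $|u_v|>B$, then $|u_v|\leq2|u_v-u'_v|$. Hence $\frac1n\sum_vu_v^2\ind{|u_v|>B}\leq1/4$, which implies~\eqref{eq:deloc}. \qed

\section{Proof of Theorem~\ref{thm:detect}}

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:local} is a protocol with $6|\cA|$ states and one-bit messages. Its number of rounds depends only on $\cA$, $K$ and $R$. It leaves the symbols unchanged. Given the graph, the ports and the symbols, the vertices end up accepted independently, with probabilities $F(\omega_v)$.
\end{lemma}
\begin{proof}
The loop indices are functions of the round number. The degree of a vertex is the length of the list of bits it receives. So every step is allowed by the definition of a protocol.

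By downward induction on $i$, after step $i$ of the innermost loop we have
\[
b_v=\ind{\omega_v(\gamma_i,\dots,\gamma_\ell)=\omega(\gamma)}\quad\text{for all }v.
\]
At the end of that loop, $b_v=\ind{\omega_v(\gamma)=\omega(\gamma)}$. Therefore $v$ passes all the tests for $\omega$ exactly when $\omega=\omega_v$. It is accepted exactly when its private coin for that one view made it alive.
\end{proof}

Take $B$ and $w$ from Theorem~\ref{thm:filter}, and then $\beta$ and $\varepsilon_0$ from Theorem~\ref{thm:power}. Let $p$ be the polynomial of Theorem~\ref{thm:filter}(i) for $\varepsilon=\min\{\varepsilon_0,w/(4\beta)\}$. Put $M=p(S)$ and $R=\deg p$. Let $C_M$ be a constant that bounds the absolute row sums of $M$ on all graphs.

Use the symbols $s_v=x_v\in\{\pm1\}$, which gives twelve states. By~\eqref{eq:S}, the number $(S^mx)_v$ is a sum over port sequences in $[K]^m$, and each term is determined by the view of $v$ when $m\leq R$. So $(Mx)_v$ is a function of $\omega_v$. One period of the protocol consists of two calls to Algorithm~\ref{alg:local}, with $F=0$ on tables that are not the view of any vertex in any graph.
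\begin{enumerate}
\item Use $F(\omega_v)=\frac12\big(1+\chi(\beta(Mx)_v)\big)$. Then set $x_v=1$ if $v$ is accepted, and $x_v=-1$ otherwise.
\item Use $F(\omega_v)=\frac12\big(1+(Mx)_v/C_M\big)$ with the new $x$. The output is $\hat x_v=1$ if $v$ is accepted, and $\hat x_v=-1$ otherwise.
\end{enumerate}
The status and the broadcast bit are overwritten before use, so their initial values do not matter.

By Lemma~\ref{lem:local}, the symbols follow Algorithm~\ref{alg:power} exactly. Condition on a graph and labels for which Theorem~\ref{thm:filter}(i)--(iii) hold and all $\norm{f_j}\leq2$. Theorem~\ref{thm:power} gives $\norm{\Pi x^t}\geq1/\beta$ w.h.p. By (iii), some $j\geq2$ then satisfies
\[
|\ip{Mx^t,f_j}|\geq\frac w\beta-2\varepsilon\geq\frac w{2\beta}.
\]
Given $x^t$, the output has independent coordinates and mean $Mx^t/C_M$. By Hoeffding's inequality, $|\ip{\hat x,f_j}|\geq w/(3\beta C_M)$ w.h.p.

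Let $m_i$ be the average of $\hat x$ on community $i$. W.h.p., $\ip{\hat x,f_j}=\sum_i\pi_i\phi_j(i)m_i+o(1)$. Since $\sum_i\pi_i\phi_j(i)=0$ and $\sum_i\pi_i|\phi_j(i)|\leq1$, this sum has modulus at most $\max_{i,i'}|m_i-m_{i'}|$. So the output detects with margin $c=w/(4\beta C_M)$. \qed

\section{Proof of Theorem~\ref{thm:optimal}}

We first check that Algorithm~\ref{alg:local} can evaluate any rule on tree-like neighbourhoods. This is the familiar link between views and universal covers~\cite{Angluin}.

\begin{lemma}\label{lem:view}
Suppose the ball of radius $R$ around $v$ is a tree and all its vertices have degree at most $K$ in $G$. Then $\omega_v$ determines this ball, with its symbols, up to rooted isomorphism.
\end{lemma}
\begin{proof}
Let $\tau_k(u)$ be the isomorphism type, with symbols, of the tree of nonbacktracking walks of length at most $k$ from $u$. For a neighbour $v$ of $u$, define $\tau_k(u|v)$ in the same way using walks whose first step avoids $v$. For $k\geq1$, we obtain $\tau_k(u|v)$ from $\tau_k(u)$ by deleting one branch of type $\tau_{k-1}(v|u)$. By induction, the pair $(\tau_k(u),\tau_k(v))$ determines $\tau_k(u|v)$.

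The type $\tau_{k+1}(v)$ consists of $s_v$ and the multiset of the $\tau_k(u|v)$ over the neighbours $u$. A view of radius $k+1$ contains the views of radius $k$ of $v$ and of its neighbours. A second induction shows that $\omega_v$ determines $\tau_R(v)$, which is the type of the ball.
\end{proof}

The protocol holds out some vertices and later uses their edges to obtain independent noisy labels. Boosting a weak estimate through robust reconstruction is the strategy of~\cite{MNS16}.

\paragraph{First stage.}
Fix $\eta\in(0,1)$ with $(1-\eta)d\theta^2>1$, and take $\cA=\{+1,-1,*\}$, which gives eighteen states. Each vertex independently takes the symbol $*$ with probability $\eta$, in which case we call it \emph{marked}. During this stage marked vertices broadcast $*$. The other vertices ignore the ports on which $*$ arrives. On their induced graph $G_0$ they run $\lceil\log_2n\rceil+4$ periods of the protocol of Theorem~\ref{thm:detect}, for the rates $(1-\eta)a$ and $(1-\eta)b$. They then copy their outputs into their symbols. The law of these outputs given $G_0$ does not depend on the ports or on any other edge.

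Let $m+s$ and $m-s$ be the averages of the resulting symbols over the unmarked vertices with labels $+1$ and $-1$. We claim that, for a constant $c>0$,
\begin{equation}\label{eq:signal}
|s|\geq c\quad\text{w.h.p.}
\end{equation}
Condition on the number $n_0$ of unmarked vertices, with $|n_0-(1-\eta)n|\leq C\sqrt n$. The edge probabilities of $G_0$ are within a factor $1+O(n^{-1/2})$ of $(1-\eta)a/n_0$ and $(1-\eta)b/n_0$. The likelihood ratio between the two models has second moment at most $(1+O(n^{-2}))^{n^2}=O(1)$. By Cauchy--Schwarz, the failure probability in Theorem~\ref{thm:detect} remains $o(1)$. Letting $C\to\infty$ proves~\eqref{eq:signal}.

\paragraph{Fresh observations.}
Fix a vertex $v$ and measure depths from $v$. Any ball of fixed radius around $v$ is a tree w.h.p. Call $u$ a \emph{probe} if it is marked and has exactly two children, both unmarked. Its \emph{readings} $y_u,y'_u$ are the symbols of these children, in random order.

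\begin{lemma}\label{lem:probe}
Fix $\ell\geq1$. Condition on $(m,s)$ and on the shape, labels and marks of the ball of radius $\ell$ around $v$. Up to an error $o(1)$ in expected total variation, the marked vertices $u$ at depth $\ell$ are probes independently, each with probability $\rho=e^{-d}((1-\eta)d)^2/2$. Their readings are independent signs with means $m+s\theta\sigma_u$.
\end{lemma}
\begin{proof}
Condition further on all labels and marks, on $G_0$, on the first-stage outputs, and on all edges that touch a vertex at depth less than $\ell$. The size of the ball is bounded in probability. If $u$ is marked and at depth $\ell$, the pairs joining $u$ to vertices $u'$ outside the ball have not been exposed. They are edges independently, with probabilities $d(1+\theta\sigma_u\sigma_{u'})/n$.

By Poisson approximation, the numbers of marked and unmarked children of these vertices are asymptotically independent Poisson variables with means $\eta d$ and $(1-\eta)d$. This gives $\rho$. An unmarked child of $u$ has label $\sigma_u$ with probability $(1+\theta)/2+o(1)$. Given its label, it is uniform among the unmarked vertices outside the ball with that label. Its symbol therefore has mean $m+s\theta\sigma_u+o(1)$. The children can be sampled independently, because repetitions have probability $o(1)$.
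\end{proof}

\paragraph{The second stage if $m$ and $s^2$ were known.}
Give each vertex $u$ at depth $T$ a random sign $h_u$. If $u$ is not a probe, $h_u$ is uniform. If $u$ is a probe, then given its readings $h_u$ has mean
\begin{equation}\label{eq:hint}
\frac{c|\theta|}2\cdot\frac{(y_u+y'_u)/2-m}{\sqrt{s^2\theta^2}},
\end{equation}
which lies in $[-1,1]$ on the event~\eqref{eq:signal}. Let $\iota=\sign(s\theta)$ and $\alpha=\eta\rho c|\theta|/2$.

By Lemma~\ref{lem:probe}, the limiting conditional law of the signs $\iota h_u$ does not depend on $(m,s)$. The labelled ball converges in law to that of $\mathbb T$, with independent marks. Averaging over the marks, the $\iota h_u$ are asymptotically independent given the labelled ball, with means $\alpha\sigma_u$. These are the observations of Fact~\ref{fact:YP}.

Let $v$ output the most likely root label given the tree up to depth $T$ and the signs $h_u$, treated as such observations, with ties broken uniformly. Negating all the signs negates this rule. So, for $T$ large, the output equals $\iota\sigma_v$ with limiting probability at least $p^\star-\varepsilon/4$. Fix such a $T$, large enough also that $\mathbb T$ reaches depth $T$ and then dies out with probability at most $\varepsilon/4$.

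\paragraph{Estimating $m$ and $s^2$ locally.}
For $\ell>T$, let $\hat m$ be the average of $(y_u+y'_u)/2$ over the probes at depth $\ell$. Let $\hat z$ be the average of $y_uy'_u$ over these probes, minus $\hat m^2$.

On the event that $\mathbb T$ survives, the number of vertices at depth $\ell$, divided by $d^\ell$, tends to a positive limit. Grouping pairs of vertices by their last common ancestor gives
\[
\E\Big(\sum_{|u|=\ell}\sigma_u\Big)^2=d^\ell\sum_{k=0}^\ell(d\theta^2)^k=o(d^{2\ell}),
\]
because $|\theta|<1$ and $d>1$. The probes are an independent thinning of this generation. On survival, their number therefore tends to infinity and their average label tends to zero, in probability.

By Lemma~\ref{lem:probe}, the terms of the two averages are independent across probes and have means $m+s\theta\sigma_u$ and $m^2+s^2\theta^2+2ms\theta\sigma_u$. Chebyshev's inequality now shows that, for every $\delta>0$,
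\[
\limsup_{\ell\to\infty}\ \limsup_{n\to\infty}\
\Prob\big(\text{depth $T$ is nonempty, and }|\hat m-m|+|\hat z-s^2\theta^2|>\delta\big)\leq\frac\varepsilon4 .
\]
Here undefined estimates count as errors.

Replace $(m,s^2\theta^2)$ in~\eqref{eq:hint} by $(\hat m,\hat z)$ and clip the result to $[-1,1]$. Use uniform signs if the estimates are undefined or $\hat z\leq0$. Since $s^2\theta^2\geq c^2\theta^2$, an estimation error $\delta$ changes each mean by $O(\delta)$. The expected number of vertices at depth $T$ is bounded. So, for $\delta$ small and then $\ell$ large, the two rules can be coupled to disagree with limiting probability at most $\varepsilon/2$.

\paragraph{Implementation.}
The resulting rule outputs $+1$ with a probability that depends only on the isomorphism type of the ball of radius $R=\ell+1$, with its symbols. Choose $K$ so that the hypothesis of Lemma~\ref{lem:view} fails with limiting probability at most $\varepsilon/4$. By Lemmas~\ref{lem:local} and~\ref{lem:view}, one call to Algorithm~\ref{alg:local} evaluates the rule at every vertex where that hypothesis holds, in a constant number of rounds. Adding the errors,
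\[
\liminf_{n\to\infty}\Prob(\hat x_v=\iota\sigma_v)\geq p^\star-\varepsilon,
\]
uniformly in $v$. The sign $\iota$ is the same for all vertices. Hence $\E\acc(\hat x)\geq\frac1n\sum_v\Prob(\hat x_v=\iota\sigma_v)$, which proves the theorem. \qed

\end{document}
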